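\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rt}{\bm R_{\mathrm t}}
\newcommand{\Rr}{\bm R_{\mathrm r}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Decay threshold for first-order transitions in binary-input Gaussian channels with Toeplitz correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica analysis of the Kronecker MIMO model leads to a Gaussian vector channel governed by the transmit correlation matrix. For a tridiagonal matrix, this channel is an Ising chain in random fields. We determine how slowly the correlation may decay before the channel can have a first-order transition. The inputs are independent uniform bits, and the correlation matrix is real Toeplitz with bounded spectrum. For a linear array whose correlation at distance $u$ is $O(u^{-3/4})$, the mutual information per antenna is continuously differentiable in the signal-to-noise ratio. The exponent cannot be lowered. For every $\alpha<3/4$, we construct a correlation of order $O(u^{-\alpha})$ for which the optimal bit error rate drops discontinuously from nearly $1/2$ to nearly $0$. No chain of finite memory approximates this error curve uniformly. For planar arrays the threshold exponent is $3/2$, with the borderline case left open. The proofs do not use the replica method.
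\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Large communication systems share many features with disordered magnets. One of the most important is the first-order transition, at which the performance of the optimal receiver changes abruptly with the noise level. Such transitions are well known for good codes and for large random channel matrices \cite{Tanaka,MGS,RP,RXZ}, in which the symbols have no spatial arrangement.

The Kronecker model $\bm H=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}$ of a multiple-input multiple-output (MIMO) system introduces such an arrangement. Here $\bm\Xi$ is an i.i.d.\ Gaussian matrix, and $\Rr$ and $\Rt$ describe the correlations among receiving and transmitting antennas. Hatabu, Takeda, and Kabashima \cite{HTK} used the replica method to express its mutual information as a one-variable extremum involving the mutual information of the channel
\begin{equation}
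\bm r=\sqrt{\chi}\sqrt{\Rt}\,\bm b+\bm\eta ,
\label{eq:channel}
\end{equation}
where $\bm b$ is the input, $\bm\eta$ is standard Gaussian noise, and $\chi$ is a signal-to-noise ratio (SNR). They treated Eq.~(\ref{eq:channel}) perturbatively for weak correlation. For tridiagonal $\Rt$ and binary inputs, they mapped it to a random-field Ising chain and obtained the bit error rate (BER) by belief propagation. For any uniform array, $\Rt$ is Toeplitz, and Eq.~(\ref{eq:channel}) is also the classical channel with intersymbol interference.

Previous studies suggest that such a channel behaves smoothly. Entropy rates of hidden Markov chains are analytic under mild conditions \cite{HM}. For local observations on amenable graphs, El Alaoui and Montanari \cite{EM} proved that local estimators are optimal at almost every level of side information, a statement that does not exclude isolated jumps. For magnets, Imry and Ma \cite{IM} predicted that random fields round first-order transitions in dimension $d\le2$. Aizenman and Wehr \cite{AW} proved this for couplings that decay faster than $|u|^{-3d/2}$. For summable ferromagnetic power-law couplings with slower decay, the transition survives \cite{COP,DHM}.

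These results do not tell us how far the chain picture of Ref.~\cite{HTK} extends. The couplings in Eq.~(\ref{eq:channel}) may have either sign, and the same matrix determines the couplings and the law of the fields. There is also no symmetry between a phase of good demodulation and a phase of poor demodulation. We know of no earlier example of a fixed scalar Toeplitz channel with i.i.d.\ inputs and a first-order transition.

The first goal of this paper is to show that there is no such transition when the correlation decays faster than $|u|^{-3d/4}$, for $d=1,2$. The exponent is half that for magnets, because the cost of a boundary is quadratic in the couplings that cross it. The second and main goal is to show that this exponent is optimal. We construct a channel with a jump by adding weaker and longer couplings on a sequence of scales.

The construction draws on the hierarchical models of Dyson \cite{Dyson}, the long-range limit of Lebowitz and Penrose \cite{LP}, and Israel's use of convexity to produce transitions \cite{Israel}. A continuum pair potential with algebraic decay and a first-order transition was recently constructed in Ref.~\cite{radial}. We analyze each scale by interpolation \cite{Guerra} in its Hamilton--Jacobi form \cite{Mourrat}.

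Section \ref{sec:analysis} introduces the tools and states the results. Section \ref{sec:fast} treats rapidly decaying correlation, and Section \ref{sec:slow} gives the construction. A summary follows, and three technical lemmas are proved in the Appendix.

\section{Analysis}
\label{sec:analysis}

Let $\bm A$ be a real positive semidefinite $K\times K$ matrix. By the channel $\bm A$ we mean $\bm r=\bm A^{1/2}\bm b+\bm\eta$, with $\bm b$ uniform on $\{\pm1\}^K$. We write $I(\bm A)$ for its mutual information in nats, $\bm m$ and $\bm C$ for the posterior mean and covariance, and $\bm M(\bm A)=\E\bm C$. The first two derivatives of $I$ in a symmetric direction $\bm H$ are \cite{PV,PP,RPD}
\begin{equation}
I'[\bm H]=\tfrac12\Tr(\bm M\bm H),\qquad
I''[\bm H,\bm H]=-\tfrac12\E\Tr(\bm C\bm H\bm C\bm H),
\label{eq:deriv}
\end{equation}
so $I$ is concave. The channel $\bm A+\bm A'$ is equivalent to the pair of channels $\bm A$ and $\bm A'$ with independent noises. It follows that
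\begin{equation}
\begin{gathered}
0\preceq\bm M(\bm A+\bm A')\preceq\bm M(\bm A)\preceq\bm I,\qquad
I(\bm A+\bm A')\le I(\bm A)+\tfrac12\ln\det(\bm I+\bm A'),\\
|I(\bm A)-I(\bm A')|\le\tfrac12\sqrt K\,\|\bm A-\bm A'\|_F .
\end{gathered}
\label{eq:basic}
\end{equation}
If the symbols outside a set are revealed, the channel that remains is the principal submatrix of $\bm A$ on that set.

The cost of a boundary is given by the following lemma. The letter $c$ denotes positive constants that may change from line to line.

\begin{lemma}
\label{lem:cut}
Let $\bm A^\circ$ be the block-diagonal part of $\bm A$ for any partition of the indices. Then
$0\le I(\bm A^\circ)-I(\bm A)\le c\|\bm A-\bm A^\circ\|_F^2$, where $c$ is an absolute constant.
\end{lemma}

We place the antennas on $\mathbb Z^d$, with $d\in\{1,2\}$, and use the maximum norm $|u|$. A \emph{spectrum} is a bounded measurable function $R(\omega)=R(-\omega)\ge0$ on $[-\pi,\pi]^d$. Its Fourier coefficients $R_u$ are the correlations, and $\|R\|_2^2=\sum_uR_u^2$. Let $\bm T_\ell(R)=(R_{i-j})$ be the Toeplitz matrix on a box of side $\ell$, and put
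\begin{equation}
f_\ell(R)=\frac{I(\bm T_\ell(R))}{\ell^d},\qquad
F_\ell(u)=\prod_{a=1}^d\Bigl(1-\frac{|u_a|}{\ell}\Bigr)_+,\qquad
\Delta_\ell(R)=\sum_u\bigl(1-F_\ell(u)\bigr)R_u^2 .
\end{equation}
Thus $\Delta_\ell$ is the sum, per site, of the squared couplings that leave the box. It tends to zero as $\ell\to\infty$, and its square root is a seminorm.

Tile a large box by boxes of side $\ell$, treating the leftover sites as singletons. Lemma \ref{lem:cut} then shows that $f(R)=\lim f_\ell(R)$ exists and that
\begin{equation}
0\le f_\ell(R)-f(R)\le c\,\Delta_\ell(R).
\label{eq:box}
\end{equation}
Similarly, let $N$ be even and let $R$ be a trigonometric polynomial of degree less than $N/2$. Cutting the torus $(\mathbb Z/N)^d$ into boxes of side $N/2$ gives
\begin{equation}
\bigl|N^{-d}I(\text{circulant matrix of }R)-f(R)\bigr|\le c\,\Delta_{N/2}(R).
\label{eq:torus}
\end{equation}

The mutual information per antenna of Eq.~(\ref{eq:channel}) is $I_R(\chi)=f(\chi R)$. We denote by $\mathcal E_R(\chi)$ and $P_R(\chi)$ the limits, per antenna, of the minimum mean-square error (MMSE) and the minimum BER of the channel $\chi\bm T_\ell(R)$. These limits exist for every $\chi$. Indeed, shrinking the box amounts to revealing symbols, so the error at a site increases with the box.

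Our main results are the following.

\begin{theorem}
\label{thm:fast}
Let $d\in\{1,2\}$, and let $R$ be a spectrum with
\begin{equation}
\liminf_{\ell\to\infty}\ell^{d/2}\Delta_\ell(R)<\infty .
\label{eq:cond}
\end{equation}
Then $I_R$ is continuously differentiable on $(0,\infty)$. If also $R>0$ almost everywhere, then $\mathcal E_R$ and $P_R$ are continuous on $(0,\infty)$.
\end{theorem}

Since $1-F_\ell(u)\le\min(1,d|u|/\ell)$, condition (\ref{eq:cond}) holds if $d=1$ and $R_u=O(|u|^{-3/4})$. It also holds if $d=2$ and $R_u=O(|u|^{-\alpha})$ for some $\alpha>3/2$.

\begin{theorem}
\label{thm:slow}
Let $d\in\{1,2\}$, $0<\alpha<3d/4$, and $0<\epsilon<1/4$. There are a continuous, strictly positive spectrum $R$ with $R_0=1$ and $R_u=O(|u|^{-\alpha})$, and a number $\chi_c>0$, such that $I_R$ is not differentiable at $\chi_c$ and
\begin{equation}
\begin{aligned}
\mathcal E_R(\chi)&\ge1-\epsilon,&\quad P_R(\chi)&\ge\tfrac12-\epsilon &\qquad&(\chi<\chi_c),\\
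\mathcal E_R(\chi)&\le\epsilon,& P_R(\chi)&\le\epsilon &&(\chi>\chi_c).
\end{aligned}
\end{equation}
\end{theorem}

We make three comments. First, Theorem \ref{thm:fast} requires neither weak correlation nor low SNR. It covers every planar array with finite-range correlation. Its first assertion also covers the ideal low-pass spectrum in $d=1$, whose correlations are not summable.

Second, the theorems show how far the transfer matrix calculation of Ref.~\cite{HTK} can be extended by increasing the memory of the chain. Let $R$ be continuous and strictly positive. Its Fej\'er means, with coefficients $F_\ell(u)R_u$, have finite range and lie between $(1\pm o(1))R$. Under condition (\ref{eq:cond}), monotonicity and continuity imply that their BER curves converge to $P_R$ uniformly on compact subsets of $(0,\infty)$. On the other hand, Theorem \ref{thm:fast} shows that every finite-range spectrum $S$ has a continuous BER. The spectrum of Theorem \ref{thm:slow} therefore satisfies
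\begin{equation}
\sup_{\chi}|P_R(\chi)-P_S(\chi)|\ge\tfrac14-\epsilon
\label{eq:lower}
\end{equation}
for every such $S$, even if $\chi$ is restricted to an arbitrarily small neighborhood of $\chi_c$.

Third, both theorems concern Eq.~(\ref{eq:channel}) itself. The complete Kronecker channel may have further transitions caused by $\bm\Xi$, and we make no claim about those.

\section{Rapidly decaying correlation}
\label{sec:fast}

We prove Theorem \ref{thm:fast} following the strategy of Aizenman and Wehr \cite{AW}, with the fluctuation of the noise power in the role of the random field. By scaling, it suffices to prove differentiability at $\chi=1$. Write $g_\ell(\chi)=f_\ell(\chi R)$, $g=I_R$, $K=\ell^d$, and $\bm T=\bm T_\ell(R)$. By Eq.~(\ref{eq:deriv}), $2g_\ell'(\chi)$ is the smallest expected value, over all estimators $\widehat{\bm b}$, of the loss
\[
\mathcal L=K^{-1}(\bm b-\widehat{\bm b})^T\bm T(\bm b-\widehat{\bm b}).
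\]

We first show that the loss of $\bm m$ at $\chi=1$ concentrates. Tile the box by boxes of side $k$, and let $\bm T^\circ$ be the block-diagonal part of $\bm T$. Since $\bm M\preceq\bm I$, at any SNR we have
\begin{equation}
\E\bigl|(\bm b-\bm m)^T(\bm T-\bm T^\circ)(\bm b-\bm m)\bigr|
\le\sqrt K\,\|\bm T-\bm T^\circ\|_F\le K\bigl(\Delta_k(R)^{1/2}+o(1)\bigr).
\label{eq:offblock}
\end{equation}
On each small box $Q$, let $\widetilde{\bm m}$ be the posterior mean given $\bm r$ and the symbols outside $Q$. By orthogonality, $K^{-1}\E|\widetilde{\bm m}-\bm m|^2$ tends to $\mathcal E_R(1)-\mathcal E^{(k)}$, where $\mathcal E^{(k)}$ is the MMSE per site of $\bm T_k(R)$.

On $Q$, the vector $\bm b-\widetilde{\bm m}$ is a fixed bounded continuous function of the restrictions of $\bm b$ and $\bm T^{1/2}\bm\eta$ to $Q$. The Gaussian vector $\bm T^{1/2}\bm\eta$ has covariances $R_{i-j}$, which tend to zero with the distance. Hence the losses of distant boxes are asymptotically uncorrelated, and their average per site tends to $2g_k'(1)$ in mean square. Consequently,
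\[
\limsup_{\ell\to\infty}\E|\mathcal L-2g_k'(1)|
\le\Delta_k(R)^{1/2}+4\|R\|_\infty\bigl(\mathcal E_R(1)-\mathcal E^{(k)}\bigr)^{1/2}.
\]
The right-hand side vanishes as $k\to\infty$. Thus $\mathcal L$ converges in mean to the constant $\mathcal L_*=\lim_k2g_k'(1)$.

Revealing symbols reduces the expected loss of each small box. For $\chi>1$, Eq.~(\ref{eq:offblock}) and concavity therefore give
\[
2g_k'(\chi)\le\limsup_{\ell}2g_\ell'(\chi)+\Delta_k(R)^{1/2}\le2g'(1+)+\Delta_k(R)^{1/2}.
\]
Letting $\chi\downarrow1$ and then $k\to\infty$, we obtain $\mathcal L_*\le2g'(1+)$.

Next, fix $x>0$ and put $\chi_\ell=1-x/\sqrt K$. Write the observation as $\bm T^{1/2}\bm b+\bm\eta/\sqrt\chi$. The likelihood ratio of the noise at $\chi_\ell$ to the noise at $1$ has second moment $[1-(\chi_\ell^{-1}-1)^2]^{-K/2}$, which stays bounded. The estimator designed for $\chi=1$ has bounded loss, so its expected loss at $\chi_\ell$ still tends to $\mathcal L_*$. Hence $g_\ell'(\chi_\ell)\le g'(1+)+o(1)$. By concavity and Eq.~(\ref{eq:box}),
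\[
\frac{x}{\sqrt K}\bigl(g'(1-)-g'(1+)-o(1)\bigr)
\le(g_\ell-g)(\chi_\ell)-(g_\ell-g)(1)\le c\,\Delta_\ell(R).
\]
Since $x$ is arbitrary, condition (\ref{eq:cond}) forces $g'(1-)=g'(1+)$. A differentiable concave function is continuously differentiable, which proves the first assertion. It also follows that $g_\ell'\to g'$.

Finally, let $\chi_1<\chi_2$ and $\bm D=\bm M(\chi_1\bm T)-\bm M(\chi_2\bm T)$, so that $0\preceq\bm D\preceq\bm I$. For $a>0$ we have $\bm I\preceq\bm T/a+\bm T_\ell(1_{\{R<a\}})$. Taking the trace against $\bm D$ yields
\[
0\le\mathcal E_R(\chi_1)-\mathcal E_R(\chi_2)\le\frac2a\bigl(g'(\chi_1)-g'(\chi_2)\bigr)+\int_{\{R<a\}}\frac{d\omega}{(2\pi)^d}.
\]
Thus $\mathcal E_R$ is continuous if $R>0$ almost everywhere. The BER at site $i$ is $(1-\E|m_i|)/2$. If the first channel is realized as a degraded version of the second, the two posterior means have mean squared distance $\Tr\bm D$. The continuity of $P_R$ follows. \hfill$\square$

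\section{Slowly decaying correlation}
\label{sec:slow}

We start from a spectrum at which $f$ has a slightly rounded corner. A weak random coupling of long range sharpens the corner, and we repeat this operation infinitely often. A coupling of variance $t$ and range $L$ is effective when $tL^{d/2}\gg1$. Its coefficients have size $(t/L^d)^{1/2}$, which explains the exponent $3d/4$.

\subsection{Approximate corners}

Let $\mathcal H_\ell$ be the space of even real trigonometric polynomials of degree less than $\ell$, with the norm
\[
\|x\|_{(\ell)}^2=\sum_{|u|<\ell}\frac{x_u^2}{F_\ell(u)}\ge\|x\|_2^2 .
\]
We say that a spectrum $R\ge t$ has a \emph{corner of strength $J$ at scale $(t,\ell)$} if there is a random $z\in\mathcal H_\ell$ with $\E z=0$ and $\|z\|_\infty\le t$ such that
\begin{equation}
f(R)-\E f(R+z)-\frac{\E\|z\|_{(\ell)}^2}{4t}\ge Jt .
\label{eq:corner}
\end{equation}
This property is preserved when $\ell$ increases.

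\begin{lemma}
\label{lem:seed}
Let $\gamma,\delta\in(0,1]$, and let $\nu$ be the MMSE of the scalar binary channel at SNR $\gamma$. There is an even trigonometric polynomial $S\ge\gamma$ such that $f(S)\ge\ln2-\delta$ and
$f(S-h)\le\ln2+\delta-\nu h/2$ for $0\le h\le\gamma$.
\end{lemma}

For $t\le\gamma$, take $z=\pm\nu t/2$ with equal probabilities, and use $f\le\ln2$. This shows that $S$ has a corner of strength
\begin{equation}
\frac{\nu^2}{16}-\frac{3\delta}{2t}
\label{eq:J0}
\end{equation}
at scale $(t,1)$.

\subsection{Sharpening of a corner}

In this subsection, constants depend only on $\gamma$. In particular, they do not depend on the upper bound $B$ below.

\begin{proposition}
\label{prop:step}
Let $t$ be sufficiently small in terms of $\gamma$. Let $\ell\le L$ and $q\ge4$ be powers of two with $q^d\le1/t\le L^d$, and put $N=qL$ and $K=N^d$. Let $R\in\mathcal H_{2L}$ satisfy $\gamma/2\le R\le B$, where $B\ge1$. Define
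\begin{equation}
\Upsilon(s)=\frac1q+\frac{\Delta_{N/2}(R)}{t}+q^d\bigl(\Delta_\ell(R)+t\bigr)^{1/2}
+(q\ell)^d\Bigl(\frac{B}{s\sqrt K}\Bigr)^{1/2}.
\label{eq:ups}
\end{equation}
Suppose that $R$ has a corner of strength $J$ at scale $(t,\ell)$. Then there are $x\in\mathcal H_\ell$ and $W\in\mathcal H_{2L}$ with
\begin{equation}
\|x\|_\infty\le t,\quad
\|W\|_\infty\le c\sqrt t\ln\frac1t,\quad
\|W\|_2^2\le ct,\quad
|W_u|\le c\Bigl(\frac{t\ln L}{L^d}\Bigr)^{1/2}+t^{10},
\label{eq:W}
\end{equation}
such that $R+x+W$ has a corner of strength $J-c\Upsilon(t)$ at scale $(t/2,\ell)$.
\end{proposition}

\emph{Proof.} We work on the torus $(\mathbb Z/N)^d$. An even function of its $K$ frequencies is identified with a symmetric circulant matrix, and $\|\cdot\|_2^2=K^{-1}\|\cdot\|_F^2$. Put $a(v)=F_L(v)/L^d$, which is a probability distribution. For $0\le\tau\le t$, let
\[
G_\tau(\omega)=\sum_v\sqrt{2\tau a(v)}\;g_v\cos(v\cdot\omega),
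\]
where the $g_v$ are independent standard Gaussian variables.

To keep the spectrum positive, we clip $G_\tau$. Let $t_*=\sqrt t\ln(1/t)$, and let $\Theta$ be a smooth odd function that equals the identity on $[-t_*,t_*]$ and satisfies $|\Theta|\le2t_*$, $0\le\Theta'\le1$, and $|\Theta''|\le c/t_*$. On $\mathcal Y=\{y\in\mathcal H_\ell:\|y\|_\infty\le3t\}$, define the concave function
\[
\phi_\tau(y)=K^{-1}\E\,I\bigl(R+y+\Theta(G_\tau)\bigr).
\]
The matrices in this expression lie between $(\gamma/4)\bm I$ and $2B\bm I$.

The derivative of $\phi_\tau$ in a direction $y'$ is $\sum_up_uy'_u$, where $p=p_\tau(y)$ is the circulant matrix $\frac12\E\bm M$. Let $Fp\in\mathcal H_\ell$ have coefficients $F_\ell(u)p_u$. Then $Fp$ is the gradient of $\phi_\tau$ for the norm $\|\cdot\|_{(\ell)}$, and we write
\[
[p]^2=\|Fp\|_{(\ell)}^2=\sum_uF_\ell(u)p_u^2 .
\]
For every real $\omega$ we have $0\le Fp(\omega)\le1/2$, because $Fp(\omega)$ is the quadratic form of $p$ at a normalized plane wave on a box of side $\ell$.

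The next lemma says that $\phi$ approximately solves $\partial_\tau\phi+[p]^2=0$.

\begin{lemma}
\label{lem:HJ}
For $0<\tau<t$ and $y\in\mathcal Y$, we have $-cq^d\le\partial_\tau\phi_\tau(y)\le-[p]^2+ct$.
Suppose also that $\|y\|_\infty\le t$ and that, for some $s\in(0,t]$,
\begin{equation}
\phi_\tau(y+h)\ge\phi_\tau(y)+hp_0-\frac{h^2}{4s}\qquad\text{for all constants }0\le h\le2t,
\label{eq:curv}
\end{equation}
where $p_0$ is the diagonal entry of $p$. Then $\partial_\tau\phi_\tau(y)\ge-[p]^2-c\Upsilon(s)$.
\end{lemma}

\emph{Position of the new corner.} By compactness, we may choose a random $z\in\mathcal Y$ of mean zero that minimizes $\E[\phi_0(z)+\|z\|_{(\ell)}^2/4t]$. By Eqs.~(\ref{eq:torus}) and (\ref{eq:corner}),
\begin{equation}
\phi_0(0)-\E\phi_0(z)-\frac{\E\|z\|_{(\ell)}^2}{4t}\ge\bigl(J-c\Upsilon(t)\bigr)t .
\label{eq:old}
\end{equation}
Let $P$ be the value of $p$ at $\tau=0$ and $y=z$. Replacing $\phi_0$ by its tangent plane at $z$ gives an upper bound on the functional, with equality at $z$. Among variables of mean zero, this upper bound has the unique minimizer $-2tF(P-\E P)$, which belongs to $\mathcal Y$. Therefore, almost surely,
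\begin{equation}
z=x-2tFP,\qquad x:=2tF\,\E P,\qquad 0\le x\le t,\qquad\|z\|_\infty\le t .
\label{eq:z}
\end{equation}

Put $\Psi(y)=\phi_0(y)+\|y-x\|_{(\ell)}^2/4t$. Its gradient vanishes at $z$, and $z$ also minimizes $\E\Psi$ among variables of mean zero. Given $y\in\mathcal Y$, consider the variable that equals $y$ with a small probability $\varpi$ and equals $z-\varpi y/(1-\varpi)$ otherwise. It has mean zero, and differentiation at $\varpi=0$ gives $\Psi(y)\ge\E\Psi(z)$. Thus
\[
\Psi_*:=\min_{\mathcal Y}\Psi=\E\Psi(z).
\]

\emph{Lower bound at $x$.} With $s=t-\tau$, let
\[
\psi(\tau)=\min_{y\in\mathcal Y}\Bigl\{\phi_\tau(y)+\frac{\|y-x\|_{(\ell)}^2}{4s}\Bigr\}.
\]
The same tangent plane argument shows that every minimizer satisfies $y=x-2sFp$, and hence $\|y\|_\infty\le t$. Comparing $y$ with $y+h$ gives Eq.~(\ref{eq:curv}).

The function $\psi$ is locally Lipschitz on $[0,t)$. Wherever it is differentiable,
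\[
\psi'(\tau)=\partial_\tau\phi_\tau(y)+[p]^2\ge-c\Upsilon(s)
\]
by Lemma \ref{lem:HJ}. Since $\psi(0)=\Psi_*$, $\psi(\tau)\le\phi_\tau(x)$, and $\int_0^t\Upsilon(s)\,ds\le2t\Upsilon(t)$, we obtain
\begin{equation}
\phi_t(x)\ge\Psi_*-ct\Upsilon(t).
\label{eq:low}
\end{equation}

\emph{Upper bound near $x$.} Fix $z$, and follow the path $y_\tau=3z/2+2\tau FP$. It stays in $\mathcal Y$ and ends at $x+z/2$. By Lemma \ref{lem:HJ},
\[
\frac{d}{d\tau}\phi_\tau(y_\tau)\le-[p]^2+2[p][P]+ct\le[P]^2+ct .
\]
Equation (\ref{eq:z}) gives $t[P]^2=\|z-x\|_{(\ell)}^2/4t$. Concavity gives $\phi_0(3z/2)\le\phi_0(z)+\frac12(\phi_0(z)-\phi_0(0))$. Hence
\[
\E\phi_t(x+z/2)\le\Psi_*-\tfrac12\bigl(\phi_0(0)-\E\phi_0(z)\bigr)+ct^2 .
\]
Combining this with Eqs.~(\ref{eq:old}) and (\ref{eq:low}), and using $t\le1/q$, we find
\begin{equation}
\phi_t(x)-\E\phi_t(x+z/2)-\frac{\E\|z/2\|_{(\ell)}^2}{4(t/2)}\ge\bigl(J-c\Upsilon(t)\bigr)\frac t2 .
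\label{eq:new}
\end{equation}

\emph{Choice of a realization.} The difference $\phi_t(x)-\E\phi_t(x+z/2)$ is the average over $G=G_t$ of a quantity in $[0,t]$. Outside an event of probability at most $ct$, we have
\[
\|G\|_2^2\le4t,\qquad\max_{|v|<L}|g_v|\le c\sqrt{\ln L},\qquad\|\Theta(G)-G\|_2\le t^{10}.
\]
The first bound follows from $\|G\|_2^2\le2t\sum_va(v)g_v^2$ and Chebyshev's inequality. The second follows from a union bound. The third follows from Markov's inequality and the Gaussian tail, since $G(\omega)$ has variance at most $2t$. Thus some realization satisfies these three bounds and also Eq.~(\ref{eq:new}) without the average over $G$, with a larger $c$.

Define $W$ by multiplying the coefficients of $\Theta(G)$ by the de la Vall\'ee Poussin weights. These are the products over the $d$ coordinates of the one-dimensional weights $2F_{2L}-F_L$. They lie in $[0,1]$, equal one for $|u|\le L$, and vanish for $|u|\ge2L$. Since Fej\'er means do not increase the supremum norm, $\|W\|_\infty\le2\cdot3^dt_*$. Also $\|W-G\|_2\le t^{10}$, and Eq.~(\ref{eq:W}) follows.

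Replacing $\Theta(G)$ by $W$ in Eq.~(\ref{eq:new}) costs at most $ct^{10}$, by Eq.~(\ref{eq:basic}). Returning from the torus to $f$ costs at most $c(\Delta_{N/2}(R)+t/q)$, by Eq.~(\ref{eq:torus}). Both costs are $O(t\Upsilon(t))$, so $z/2$ gives the required corner. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:slow}}

Choose $\gamma$ so small that $\nu^2\ge1-\epsilon^2/3$. Choose $\theta\in(1/4,d/2)$ with $\alpha<(d+\theta)/2$, and note that $\theta<1$. Since $d/4\theta>1/2$, we can choose $\kappa>0$ such that, with $\lambda=6\kappa$,
\begin{equation}
\lambda\le\frac1{25},\qquad d\kappa+\frac{d\lambda}{\theta}+\frac12-\frac{d}{4\theta}\le-\kappa .
\label{eq:kappa}
\end{equation}
Let $k_0$ be large in terms of $\epsilon,\gamma,\theta,\kappa$. Take $S$ from Lemma \ref{lem:seed} with $\delta=2^{-k_0}\epsilon^2/72$. Put $B=\|S\|_\infty+1$, and choose $C_S$ larger than the degree of $S$ such that $\Delta_m(S)\le C_S/m$ for all $m$. Finally, choose $\Lambda\ge10\log_2B$ with $2^{\Lambda\sqrt{\lambda k_0}}\ge C_S$.

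For $k\ge k_0$, we use the scales
\[
L(y)=2^{\lceil y/\theta+\Lambda\sqrt y\rceil},\qquad
t_k=2^{-k},\qquad L_k=L(k),\qquad\ell_k=L(\lambda k),\qquad q_k=2^{\lceil\kappa k\rceil}.
\]
The term $\Lambda\sqrt y$ absorbs the size and range of $S$ without changing the asymptotic exponent. Starting from $R^{k_0}=S$, apply Proposition \ref{prop:step} repeatedly to obtain $R^{k+1}=R^k+x^k+W^k$. For large $k_0$, the supremum norms of the increments sum to less than $\gamma/2$. The proposition therefore applies at every step, and $R^k$ converges uniformly to a continuous spectrum $R\ge\gamma/2$.

We next bound the total loss of strength. Here $c$ is independent of $k_0$, $S$, and $\Lambda$. The $j$th increment has degree less than $2L_j$ and squared norm at most $ct_j$, so
\[
\Delta_m(R^k)^{1/2}\le(C_S/m)^{1/2}+c\sum_{k_0\le j<k}\bigl(t_j\min(1,L_j/m)\bigr)^{1/2}.
\]
For $y\ge j$ we have $L(j)/L(y)\le2^{1-(y-j)/\theta}$. Since $\theta<1$, summing geometric series gives
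\[
\Delta_{\ell_k}(R^k)\le c2^{-\lambda k},\qquad\Delta_{q_kL_k/2}(R^k)\le ct_k/q_k .
\]
Thus the first three terms of $\Upsilon(t_k)$ are at most $c2^{-\kappa k}$. By Eq.~(\ref{eq:kappa}), the last term is at most
\[
c\sqrt B\,2^{-\kappa k}\,2^{d\Lambda\sqrt k(\sqrt\lambda-1/4)}\le c2^{-\kappa k}.
\]
For large $k_0$, the losses sum to at most $\epsilon^2/48$. By Eq.~(\ref{eq:J0}), every $R^k$ has a corner of strength $(1-\epsilon^2)/16$ at scale $(t_k,\ell_k)$.

To check the decay, note that $L_k=2^{k/\theta+o(k)}$ and $\ell_k=2^{\lambda k/\theta+o(k)}$. For large $k$, Eq.~(\ref{eq:W}) gives
\[
|W^k_u|\le L_k^{-(d+\theta)/2+o(1)}\le k^{-2}L_k^{-\alpha},\qquad|x^k_u|\le t_k\le k^{-2}\ell_k^{-\alpha}.
\]
These coefficients vanish for $|u|\ge2L_k$ and $|u|\ge\ell_k$, respectively. Summing over $k$ gives $R_u=O(|u|^{-\alpha})$.

It remains to obtain the jump. Fix $0<\chi_-<1<\chi_+$. For large $k$ we have $\chi_-R\le R^k-t_k$ and $R^k+t_k\le\chi_+R$. Let $z$ realize the corner of $R^k$. On a box of side $n$, put
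\[
\bm M_\pm=\bm M(\chi_\pm\bm T_n(R)),\qquad\bm D=\bm M_--\bm M_+,\qquad
\bm X=\bm M(\bm T_n(R^k+z))-\tfrac12(\bm M_-+\bm M_+).
\]
Then $-\bm D/2\preceq\bm X\preceq\bm D/2$. The trace of $(\bm D/2-\bm X)(\bm D/2+\bm X)$ is nonnegative, so $\|\bm X\|_F^2\le\|\bm D\|_F^2/4\le\Tr\bm D/4$. Concavity and $\E z=0$ now give
\[
f_n(R^k)-\E f_n(R^k+z)\le-\frac{\E\Tr(\bm X\bm T_n(z))}{2n^d}
\le\frac14\Bigl(\frac{\Tr\bm D}{n^d}\Bigr)^{1/2}\E\|z\|_2
\le\frac{t_k}{16}\frac{\Tr\bm D}{n^d}+\frac{\E\|z\|_2^2}{4t_k}.
\]
Letting $n\to\infty$ and comparing with Eq.~(\ref{eq:corner}), we conclude that
\[
\mathcal E_R(\chi_-)-\mathcal E_R(\chi_+)\ge1-\epsilon^2 .
\]

Since $0\le\mathcal E_R\le1$, this proves the MMSE bounds. The BER bounds follow from $(1-\sqrt{1-\mathcal E_R})/2\le P_R\le\mathcal E_R/2$. Moreover, $\Tr(\bm T_n(R)\bm D)\ge(\gamma/2)\Tr\bm D$. Letting $\chi_\pm\to1$ through points of differentiability gives
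\[
I_R'(1-)-I_R'(1+)\ge\gamma(1-\epsilon^2)/4>0 .
\]
Dividing $R$ by $R_0$ produces a unit diagonal and moves the transition to $\chi_c=R_0$. \hfill$\square$

\section{Summary}

We studied the vector channel that appears in the analysis of the Kronecker model, for uniform binary inputs and bounded Toeplitz correlation. For linear arrays, a decay bound $O(|u|^{-\alpha})$ excludes a first-order transition if and only if $\alpha\ge3/4$. Below this exponent, the BER can jump over almost its entire range, and Eq.~(\ref{eq:lower}) then bounds the error of every finite-memory approximation from below. For planar arrays the threshold is $3/2$, and we have not decided the case $\alpha=3/2$. The examples are obtained by a probabilistic argument, with no useful control of their condition numbers. Whether a commonly used propagation model has such a transition remains open.

\appendix*
\section{Proofs of the lemmas}

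\subsection{Cost of a boundary: Lemma \ref{lem:cut}}

Put $\bm D=\bm A-\bm A^\circ$, and let $\bm N$ be the off-block part of $\bm M(\bm A)$. Its operator norm is at most one. Since $\bm M(\bm A^\circ)$ is block diagonal, concavity gives
\[
0\le I(\bm A^\circ)-I(\bm A)\le\Sigma:=-\tfrac12\Tr(\bm N\bm D)\le\tfrac12\|\bm N\|_F\|\bm D\|_F .
\]

Let $\mu$ be the posterior, and let $\mu^\circ$ be the product of its block marginals. The function $\ln(\mu/\mu^\circ)$ equals $-\bm b^T\bm D\bm b/2$ plus functions of single blocks. Hence
\[
\KL(\mu\|\mu^\circ)+\KL(\mu^\circ\|\mu)=-\tfrac12\Tr(\bm C\bm D).
\]
Draw $\bm b'$ from $\mu^\circ$. By convexity, the unconditional law of $\bm b'$ has relative entropy at most $\Sigma$ with respect to the uniform law. For $i,j$ in different blocks, $\E b'_ib'_j=\E m_im_j=-N_{ij}$. Thus $\E\,\bm b'^T\bm N\bm b'=-\|\bm N\|_F^2$.

We use the following form of the Hanson--Wright inequality \cite{RV}. There is an absolute constant $c_1$ such that, for uniform $\bm b$ and symmetric $\bm N$ with zero diagonal and operator norm at most one,
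\[
\ln\E e^{-\lambda\bm b^T\bm N\bm b}\le c_1\lambda^2\|\bm N\|_F^2\qquad(|\lambda|\le1/c_1).
\]
The variational formula for relative entropy gives $\lambda\|\bm N\|_F^2\le\Sigma+c_1\lambda^2\|\bm N\|_F^2$. With $\lambda=1/(2c_1)$, we obtain $\|\bm N\|_F^2\le4c_1\Sigma$, and therefore $\Sigma\le c_1\|\bm D\|_F^2$. \hfill$\square$

\subsection{Initial spectrum: Lemma \ref{lem:seed}}

We begin with a Lindeberg estimate. Let $(b_j,s_j)$, $1\le j\le n$, be i.i.d.\ pairs of a bit and side information, with $\E\,\mathrm{Var}(b_j|s_j)=\nu'$. If the diagonal entries of $\bm A$ are at most $\beta\le1/16$, then
\begin{equation}
\bigl|I(\bm b;\bm A^{1/2}\bm b+\bm\eta\mid\bm s)-\tfrac12\ln\det(\bm I+\nu'\bm A)\bigr|\le cn\beta^{3/2}.
\label{eq:lind}
\end{equation}

To see this, let $\bm U$ be the sum of $\bm\eta$ and an independent vector of finite variance, and let $|\bm a|\le1/4$. Let $\xi$ be an independent centered scalar that is either bounded by $2$ or Gaussian with variance at most one. For fixed $\xi$, the density of $\bm U+\xi\bm a$ relative to that of $\bm U$ is
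\[
Z_\xi=\E\bigl[e^{\xi\bm a\cdot\bm\eta-\xi^2|\bm a|^2/2}\bigm|\bm U,\xi\bigr]
=1+\xi\,\E[\bm a\cdot\bm\eta|\bm U]+O(|\bm a|^2).
\]
The remainder is bounded in $L^3$, uniformly in the dimension and in the law of $\bm U$. Put $\Gamma(Z)=Z\ln Z-Z+1$, so that $|\Gamma(1+y)-y^2/2|\le|y|^3$. The increase in differential entropy caused by adding $\xi\bm a$ to $\bm U$ is
\[
\E\Gamma(Z_\xi)-\E\Gamma(\E_\xi Z_\xi)
=\tfrac12\mathrm{Var}(\xi)\,\E\bigl(\E[\bm a\cdot\bm\eta|\bm U]\bigr)^2+O(|\bm a|^3).
\]
Now condition on $\bm s$, and replace the centered bits one at a time by Gaussian variables of variance $\nu'$. The quadratic terms cancel after averaging over $s_j$, which proves Eq.~(\ref{eq:lind}).

It suffices to prove the lemma for $d=1$. For $d=2$, a spectrum that depends only on $\omega_1$ describes independent lines. We add narrow filters acting on widely spaced symbols, in the manner of Elias's iterated codes \cite{Elias}. Let $\Phi$ be the $2\pi$-periodic function that equals $A$ on $[-\pi w,\pi w]$ and vanishes on the rest of $[-\pi,\pi]$. Put $\iota=(w/2)\ln(1+A)$.

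We claim that $A$ and $w$ can be chosen, depending only on $\delta$, with the following property. For every spectrum $R$ with $f(R)\le\ln2-\delta/2$, there is an integer $N$ such that
\begin{equation}
f\bigl(R+\Phi(N\,\cdot)\bigr)\ge f(R)+(1-\delta/4)\,\iota .
\label{eq:gain}
\end{equation}

Let $H_j$ and $\nu_j$ be the conditional entropy and the MMSE of the first symbol of the channel $\bm T_j(R)$. The sequence $H_j$ is nondecreasing, and the chain rule gives $\sum_{j\le N}H_j=N(\ln2-f_N(R))$. Thus $H_j\to\ln2-f(R)\ge\delta/2$. Since $H_j\le\sqrt{\nu_j}$, we have $\nu_j\ge\delta^2/16$ for large $j$.

Divide $Nn$ sites into $n$ consecutive blocks of length $N$, and replace $\bm T_{Nn}(R)$ by its block-diagonal part. By Eq.~(\ref{eq:basic}), this changes the information per site by at most $\Delta_N(R)^{1/2}/2$, with or without the filter. The matrix of $\Phi(N\,\cdot)$ acts as $\bm T_n(\Phi)$ on each residue class modulo $N$.

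Add the filter outputs one class at a time. The information gained from class $i$ can only decrease if the symbols of all earlier classes are revealed. Given those symbols and the block observations, class $i$ consists of independent bits with i.i.d.\ side information and MMSE $\nu_{N-i+1}$.

We now apply Eq.~(\ref{eq:lind}) and Szeg\H{o}'s theorem. The latter states that $n^{-1}\ln\det(\bm I+\bm T_n(V))\to\int\ln(1+V)\,d\omega/2\pi$ for every spectrum $V$. Letting $n\to\infty$ and then $N\to\infty$, we obtain
\[
\liminf_{N\to\infty}f\bigl(R+\Phi(N\,\cdot)\bigr)-f(R)\ge\frac w2\ln\Bigl(1+\frac{\delta^2A}{16}\Bigr)-c(wA)^{3/2}.
\]
Taking $A$ large and then $w$ small proves Eq.~(\ref{eq:gain}).

Start from the constant spectrum $\gamma$, and add filters until $f>\ln2-\delta/2$. The number $k$ of filters satisfies $k(1-\delta/4)\iota\le\ln2-f(\gamma)$, so $k\iota\le\ln2-f(\gamma)+\delta/2$. For the resulting spectrum $S'$, Eq.~(\ref{eq:basic}), Szeg\H{o}'s theorem, and concavity give
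\[
f(S'-h)\le f(\gamma-h)+k\iota\le\ln2+\delta/2-\nu h/2 .
\]
Finally, let $S$ be a Fej\'er mean of $S'$ with $\|S-S'\|_2\le\delta$. Then $S\ge\gamma$, and the values of $f$ change by at most $\delta/2$. \hfill$\square$

\subsection{Fluctuation of the posterior covariance: Lemma \ref{lem:HJ}}

Write $\bm A=R+y+\Theta(G_\tau)$. Expectations include $G_\tau$, and $\overline{\bm M}=\E\bm C=2p$. The law of $\bm C$ is invariant under translations of the torus.

Hats on vectors and matrices denote the unitary Fourier transform. We also put $\widehat a(\omega)=\sum_va(v)e^{iv\cdot\omega}$, which is nonnegative and satisfies $\widehat a(0)=1$ and $\sum_\omega\widehat a(\omega)=q^d$. A posterior sample is unconditionally uniform. By Khintchine's inequality, its Fourier coefficients have bounded moments of every fixed order, even after restriction to a fixed set of sites. The same is then true of the entries $\widehat C(\omega,\omega')$.

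\emph{Derivative in $\tau$.} Gaussian integration by parts and Eq.~(\ref{eq:deriv}) give
\begin{align*}
\partial_\tau\phi={}&-\frac1{4K}\E\sum_{\omega,\omega'}
\bigl(\widehat a(\omega-\omega')+\widehat a(\omega+\omega')\bigr)
\Theta'(G_\tau(\omega))\,\Theta'(G_\tau(\omega'))\,|\widehat C(\omega,\omega')|^2\\
&+\frac1{2K}\E\sum_{\omega,v}a(v)\cos^2(v\cdot\omega)\,\Theta''(G_\tau(\omega))\,\widehat C(\omega,\omega).
\end{align*}
For each $\omega$, the probability that $|G_\tau(\omega)|>t_*$ is at most $2e^{-\ln^2(1/t)/4}$, which is smaller than any power of $t$. By the Cauchy--Schwarz inequality, we may replace $\Theta'$ by $1$ and $\Theta''$ by $0$ with an error $O(t)$. Therefore
\begin{equation}
\partial_\tau\phi=-\tfrac14(Q_++Q_-)+O(t),
\label{eq:Q}
\end{equation}
where, for $\sigma=\pm1$,
\[
Q_\sigma=\frac1K\sum_{\omega,\omega'}\widehat a(\omega-\sigma\omega')\,\E|\widehat C(\omega,\omega')|^2
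=\frac1K\sum_{i,j,v}a(v)\,\E\,C_{ij}C_{i+v,j+\sigma v}.
\]
The first expression shows that $0\le Q_\sigma\le cq^d$. Its terms with $\omega=\omega'$ show that $Q_+\ge4\|p\|_2^2\ge4[p]^2$. This proves the first assertion.

Now assume Eq.~(\ref{eq:curv}), and put $\zeta=(B/(s\sqrt K))^{1/2}$. If $\zeta\ge1$, the second assertion follows from the first, so let $\zeta<1$. Equation (\ref{eq:curv}) implies
\begin{equation}
\E\|\bm C\|_F^2\le\frac Ks,\qquad
\E\Tr\bigl(\bm M(\bm A)-\bm M(\bm A+h\bm I)\bigr)\le\frac{2Kh}{s}\quad(0\le h\le t).
\label{eq:frob}
\end{equation}
The first bound follows from the second derivative at $h=0$. The second follows from Eq.~(\ref{eq:curv}) at $2h$ and the tangent bounds at $y$ and $y+h$.

\emph{Linear statistics.} We claim that every deterministic symmetric $\bm H$ of operator norm at most one satisfies
\begin{equation}
\E\bigl|\Tr\bm H(\bm C-\overline{\bm M})\bigr|\le cK\zeta .
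\label{eq:lin}
\end{equation}
The argument is a variant of overlap concentration by side information \cite{Barbier}. By linearity, we may assume that $0\preceq\bm H\preceq\bm I$. Add an independent observation through the channel $h\bm H$. Let $\mathcal J$ be the information it gives about $\bm b$, conditional on the realized $\bm r$ and $G_\tau$. The Gaussian entropy bound gives $\mathcal J\le\frac h2\Tr(\bm H\bm C)$. Concavity, monotonicity, and Eq.~(\ref{eq:frob}) give
\[
\E\mathcal J\ge\frac h2\E\Tr\bigl(\bm H\bm M(\bm A+h\bm I)\bigr)\ge\frac h2\Tr(\bm H\overline{\bm M})-\frac{Kh^2}{s}.
\]
Consequently,
\[
\frac h2\,\E\bigl|\Tr\bm H(\bm C-\overline{\bm M})\bigr|\le\frac{2Kh^2}{s}+(\mathrm{Var}\,\mathcal J)^{1/2}.
\]
The choice $h=s\zeta$ proves Eq.~(\ref{eq:lin}), once we know that $\mathrm{Var}\,\mathcal J\le cB^2K$.

The variable $\mathcal J$ is a conditional expectation of the difference of the information densities with and without the added observation. For a fixed channel $\bm V\bm b+\bm\eta$ with $\bm V^T\bm V\preceq3B\bm I$, the information density is
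\[
U(\bm V\bm b+\bm\eta)-|\bm\eta|^2/2,\qquad U(\bm r)=-\ln\E_{\bm b'}e^{-|\bm r-\bm V\bm b'|^2/2}.
\]
There are three sources of variance.

The gradient in $\bm\eta$ is $\bm V(\bm b-\bm m)$, so the Gaussian Poincar\'e inequality bounds the contribution of the noise by $cBK$.

The function $u(\bm b)=\E_{\bm\eta}U(\bm V\bm b+\bm\eta)$ has gradient $\bm V^T\bm V(\bm b-\E_{\bm\eta}\bm m)$ and Hessian at most $3B\bm I$. Flipping $b_i$ therefore increases it by at most $2|\partial_iu|+6B$. The one-sided Efron--Stein inequality bounds the contribution of the input by $cB^2K$.

Finally, the derivative of $I(\bm A+h\bm H)-I(\bm A)$ in $g_v$ is $\sqrt{\tau a(v)/2}\,\Tr(\bm X\cos(v\cdot\omega))$, where $\bm X=(\bm M(\bm A+h\bm H)-\bm M(\bm A))\Theta'(G_\tau)$ has operator norm at most one. Bessel's inequality for the shift matrices bounds the squared gradient by $tK^2/L^d=tq^dK\le K$. A second use of the Poincar\'e inequality completes the variance bound.

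\emph{Nearby indices.} Partition the torus into boxes of side $\ell$, and write $i\sim j$ for sites in the same box. We split the position-space sum for $Q_\sigma$ into three parts.

By translation invariance, the terms with $i\sim j$ contribute $\sum_uF_\ell(u)\E\,\overline C_u^{\,2}$ to $Q_+$, where $\overline C_u$ is the average of $C_{i,i+u}$ over a box of side $L$. Equation (\ref{eq:lin}) gives $\E|\overline C_u-2p_u|\le cq^d\zeta$, and $|\overline C_u|\le1$. This contribution is therefore at most $4[p]^2+c(q\ell)^d\zeta$.

Put $k_u=\E C_{0u}^2$, so that $\sum_uk_u\le1/s$ by Eq.~(\ref{eq:frob}). The terms with $i\sim j$ contribute to $Q_-$ at most
\[
\sum_uF_\ell(u)\Bigl(\sum_va(v)k_{u-2v}\Bigr)^{1/2}\le\ell^d(sL^d)^{-1/2}\le(q\ell)^d\zeta .
\]

\emph{Other coincidences.} Consider the terms with $i\not\sim j$ in which $i\sim i+v$ or $i\sim j+\sigma v$. Put $u=j-i$ and $u'=u+\sigma v-v$. Such a term is at most $L^{-d}(k_u+k_{u'})/2$ in absolute value. Moreover, either $|v|<\ell$ or $|u+\sigma v|=|u'+v|<\ell$ on the torus. For each $u$, and likewise for each $u'$, there are at most $c\ell^d$ such $v$. The total contribution is at most $c\ell^d/(sL^d)\le c(q\ell)^d\zeta$.

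\emph{An isolated index.} In the remaining terms, the box of $i$ contains none of $j$, $i+v$, and $j+\sigma v$. Form a random union $\Omega$ of boxes by including each box independently with probability $\varpi$. The event that $i\in\Omega$ and the other three indices lie outside $\Omega$ has probability $\varpi(1-\varpi)^k$, where $k\in\{1,2,3\}$ counts the boxes occupied by those three indices. For the terms already treated, this probability is zero.

By the Vandermonde determinant, a fixed linear combination of these probabilities at $\varpi=1/4,1/2,3/4$ equals one for all three values of $k$. It therefore suffices to bound, uniformly in a fixed $\Omega$, the absolute value of the sum restricted to this event.

Take four independent posterior samples $\bm b^1,\dots,\bm b^4$. Let $\bm e$ and $\bm e'$ be $(\bm b^1-\bm b^2)/\sqrt2$ and $(\bm b^3-\bm b^4)/\sqrt2$, with their entries in $\Omega$ set to zero. The restricted sum is
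\begin{equation}
\frac1{\sqrt2K}\E\sum_{i\in\Omega}(b_i^1-b_i^2)w_i,\qquad
w_i=\sum_va(v)e'_{i+v}\sum_je_je'_{j+\sigma v}.
\label{eq:iso}
\end{equation}
In the Fourier basis,
\[
|\widehat w(\omega)|\le|\widehat e\,'(\omega)|\sum_{\omega'}\widehat a(\omega+\sigma\omega')\,|\widehat e(\omega')|\,|\widehat e\,'(\omega')| .
\]
The sixth-moment bounds give $\E|\bm w|^2\le cq^{2d}K$.

The vector $\bm w$ depends only on the collection $\mathcal O$ of the four samples outside $\Omega$. We show that $\mathcal O$ carries little information about the samples inside $\Omega$. Condition on $G_\tau$, and write the observation as $\bm b+\bm A^{-1/2}\bm\eta$. The relative entropy between the joint input-output laws for $\bm A$ and for its block-diagonal part $\bm A^\circ$ is at most
\[
\tfrac12\Tr\bigl[(\bm A^\circ-\bm A)(\bm A^{-1}-(\bm A^\circ)^{-1})\bigr]\le c\|\bm A-\bm A^\circ\|_F^2,
\]
because both matrices are at least $(\gamma/4)\bm I$. By the chain rule, the laws of four posterior samples have at most four times this relative entropy. Under $\bm A^\circ$, the samples inside and outside $\Omega$ are independent. Pinsker's inequality and the independence of the bits within one sample thus give, for $n=1,2$,
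\[
\sum_{i\in\Omega}\E\bigl(\E[b_i^n|\mathcal O,G_\tau]\bigr)^2
\le2I(\bm b^n_\Omega;\mathcal O\,|\,G_\tau)
\le c\,\E\|\bm A-\bm A^\circ\|_F^2\le cK\bigl(\Delta_\ell(R)+t\bigr).
\]
By the Cauchy--Schwarz inequality, the sum (\ref{eq:iso}) is at most $cq^d(\Delta_\ell(R)+t)^{1/2}$ in absolute value.

Adding the three parts gives $Q_++Q_-\le4[p]^2+c\Upsilon(s)$. Together with Eq.~(\ref{eq:Q}), this proves the lemma. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Tanaka} T. Tanaka, IEEE Trans. Inf. Theory {\bf 48}, 2888 (2002).
\bibitem{MGS} N. Merhav, D. Guo, and S. Shamai, arXiv:0812.4889.
\bibitem{RP} G. Reeves and H. Pfister, arXiv:1907.02095.
\bibitem{RXZ} G. Reeves, J. Xu, and I. Zadik, \emph{The all-or-nothing phenomenon in sparse linear regression}, Proc. COLT (2019).
\bibitem{HTK} A. Hatabu, K. Takeda, and Y. Kabashima, \emph{Statistical mechanical analysis of the Kronecker channel model for MIMO wireless communication}, arXiv:0909.3382.
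\bibitem{HM} G. Han and B. Marcus, \emph{Analyticity of entropy rate of hidden Markov chains with continuous alphabet}, IEEE Trans. Inf. Theory {\bf 61} (2015).
\bibitem{EM} A. El Alaoui and A. Montanari, arXiv:1904.03313.
\bibitem{IM} Y. Imry and S.-K. Ma, Phys. Rev. Lett. {\bf 35}, 1399 (1975).
\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489 (1990).
\bibitem{COP} M. Cassandro, E. Orlandi, and P. Picco, arXiv:0804.3672.
\bibitem{DHM} J. Ding, F. Huang, and J. Maia, arXiv:2412.19281.
\bibitem{Dyson} F. J. Dyson, Commun. Math. Phys. {\bf 12}, 91 (1969).
\bibitem{LP} J. L. Lebowitz and O. Penrose, J. Math. Phys. {\bf 7}, 98 (1966).
\bibitem{Israel} R. B. Israel, Commun. Math. Phys. {\bf 43}, 59 (1975).
\bibitem{radial} OpenAI, \emph{A radial continuum phase transition with algebraic decay}, preprint (2026), github.com/openai/math.
\bibitem{Guerra} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).
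\bibitem{Mourrat} J.-C. Mourrat, \emph{Hamilton--Jacobi equations for mean-field disordered systems}, Ann. H. Lebesgue {\bf 4}, 453 (2021).
\bibitem{PV} D. P. Palomar and S. Verd\'u, IEEE Trans. Inf. Theory {\bf 52}, 141 (2006).
\bibitem{PP} M. Payar\'o and D. P. Palomar, IEEE Trans. Inf. Theory {\bf 55}, 3613 (2009).
\bibitem{RPD} G. Reeves, H. D. Pfister, and A. Dytso, \emph{Mutual information as a function of matrix SNR for linear Gaussian channels}, Proc. IEEE ISIT (2018).
\bibitem{RV} M. Rudelson and R. Vershynin, Electron. Commun. Probab. {\bf 18}, no.~82 (2013), proof of Theorem 1.1.
\bibitem{Elias} P. Elias, \emph{Error-free coding}, Trans. IRE Prof. Group Inf. Theory {\bf 4}, 29 (1954).
\bibitem{Barbier} J. Barbier, \emph{Overlap matrix concentration in optimal Bayesian inference}, Inf. Inference {\bf 10}, 597 (2021).
\end{thebibliography}

\end{document}
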